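# A Short Proof that Local Isometry Makes Disentanglement Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Horan, Richardson and Weiss showed that, in the infinite data limit, Hessian Eigenmaps (HLLE) followed by linear ICA recovers independent non-Gaussian factors from a locally isometric manifold. Their proof imports two statements: that the HLLE matrix tends to a continuous operator, and that this operator's null space is spanned by the constants and the isometric coordinates. We obtain both from a single Taylor expansion, which shows that the local fit made by HLLE converges to the ordinary Hessian in the latent variables. No geodesics or normal coordinates are needed. We also show that the hypotheses require the limit to be taken before the eigenvectors are computed, and give conditions under which the order can be reversed.

## 1 Introduction

Consider a sheet of paper bent around a cylinder, $x=(\cos s_1,\sin s_1,s_2)$. Can we recover $s_1$ and $s_2$ from unlabeled points on the sheet? If we move by $v$ in the latent space and project the displacement onto the tangent plane, we see $(\sin v_1,v_2)$. This agrees with $v$ to *second* order. Second derivatives measured in the tangent plane, which the data reveal, are therefore second derivatives in the hidden variables. The functions for which they vanish are the affine functions of $s$, and what remains is a linear unmixing problem.

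Horan et al. [1] proved that this recovery is possible on every locally isometric manifold with sufficiently non-Gaussian factors. For the geometry they cite Donoho and Grimes [2], who define Hessians in tangent, geodesic and isometric coordinates and compare them in turn. For the passage from samples to a continuous operator they cite [2] again.

In this paper we show that the computation for the cylinder is already the general proof. The second order agreement is one line of the product rule. It also survives when the tangent plane is replaced by any estimate that converges to it, however slowly. The same formula therefore handles the geometry and the sampled algorithm, with no error rates and no smoothness of the density.

## 2 One Taylor expansion gives disentanglement

We first fix the assumptions and the algorithm, and then state the theorem of [1].

**The model:** The factors $z\in\mathbb R^d$ are independent and have a density $p(z)$. We observe $M$ independent samples of $x=g(z)\in\mathbb R^n$, where $g$ parameterizes the manifold, i.e. it is a smooth embedding. Throughout, "smooth" means $C^2$ and pointwise nonlinearities are continuous.

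**Local isometry:** A smooth map is a local isometry if its Jacobian obeys $J^TJ=I$ everywhere.

**Non-Gaussianity:** As in [1], this is defined by the success of linear ICA. A random vector is sufficiently non-Gaussian if, from infinitely many samples of an invertible linear mixture of it, the ICA algorithm returns its coordinates up to order, scale and shift.

**HLLE:** The *patch* of a point $x$ consists of $x$ and the $K$ other samples nearest to it. We take $K\ge (d+1)(d+2)/2$ and $K/M\to0$, so $K$ may be fixed or may grow.

- Apply PCA to the patch, and let the orthonormal columns of $U$ span the top $d$ principal directions. A point $x'$ of the patch gets the coordinates $U^T(x'-x)$.
- Given a function $\varphi$, fit a quadratic in these coordinates to its values on the patch by least squares. Let $E_M(\varphi,x)$ be the squared Frobenius norm of the Hessian of the fit.
- Let $H$ be the $M\times M$ matrix of the quadratic form $\frac1M\sum_iE_M(\varphi,x^i)$. Take its lowest $d+1$ eigenvectors and drop the constant one.

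As in the proof in [1], HLLE with infinite data returns the lowest eigenfunctions of the *limiting* form. On smooth functions this form is

$$\mathcal H(\varphi)=\mathbb E_x\Big[\lim_{M\to\infty}E_M(\varphi,x)\Big],$$

with the limit taken in probability. Its existence is part of what we prove.

**Definition:** A representation $y(x)$ is disentangled if it is obtained from $z$ by a pointwise nonlinearity and a permutation.

**Theorem 1 (Horan et al. [1]):** Suppose that $p(z)$ has connected support and that $g(z)=g_2(s)$ with $s=Af(z)$, where $A$ is a matrix, $f$ is pointwise, $g_2$ is a local isometry and $f(z)$ is sufficiently non-Gaussian. Then, in the infinite data limit, HLLE followed by ICA returns a disentangled representation.

**Proof:** By independence and connectedness, the support of $z$ is a product of intervals, and we work on its interior. Since $g_2$ has smooth local left inverses and $g$ is an embedding, $z\mapsto s$ is a smooth injective immersion. Hence $A$ has rank $d$, and after restricting $g_2$ to the range of $A$ we may take $A$ invertible. Thus $s$ has a density whose support fills an open convex set $S\subset\mathbb R^d$, which $g_2$ embeds.

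Fix $s\in S$ and a smooth $\varphi$. Write $x=g_2(s)$ and $\psi=\varphi\circ g_2$, and let $J$ be the Jacobian of $g_2$ at $s$.

*Step 1: the expansion.* Inner products of first derivatives of $g_2$ are constant. So for all directions $a,b$,

$$\langle\partial_a^2g_2,\partial_bg_2\rangle=\partial_a\langle\partial_ag_2,\partial_bg_2\rangle-\tfrac12\,\partial_b\|\partial_ag_2\|^2=0.\tag{1}$$

In other words, $J^T$ annihilates the quadratic Taylor term of $g_2$. Let $r\to0$ and let $U$ be any matrix tending to $J$. Uniformly for $\|\xi\|\le2$,

$$u:=\frac{U^T\big(g_2(s+r\xi)-x\big)}{r}=U^TJ\xi+\frac r2(U-J)^T\partial_\xi^2g_2(s)+o(r)=U^TJ\xi+o(r).\tag{2}$$

Hence $\xi=(U^TJ)^{-1}u+o(r)$, where $U^TJ\to I$. Substituting this into the Taylor expansion of $\psi$ gives

$$\psi(s+r\xi)=(\text{an affine function of }u)+\frac{r^2}2\,u^T\nabla^2\psi(s)\,u+o(r^2).\tag{3}$$

*Step 2: the fit reads off (3).* Write the patch of $x$ as $g_2(s+r\xi^j)$, with $\|\xi^j\|\le2$. Call it *$c$-spread* if the mean of $q(\xi^j)^2$ is at least $c$ for every polynomial $q$ of degree at most two with a unit coefficient vector. Fix $c>0$ and let $r\to0$ through such patches, of any sizes.

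The covariance of the patch is $r^2(J\Sigma J^T+o(1))$, where the covariance $\Sigma$ of the $\xi^j$ satisfies $\Sigma\succeq cI$. Because of this eigenvalue gap, the PCA plane tends to the range of $J$. The value $E_M$ does not depend on the orthonormal basis of that plane, so we may choose $U\to J$. The PCA coordinates are then $ru^j$, with $u^j=\xi^j+o(1)$ by (2), and the $u^j$ are eventually $c/2$-spread.

Least squares reproduces the polynomial part of (3) exactly. The fit to the remainder is an orthogonal projection, so it has root mean square $o(r^2)$. By spread, its coefficients in $u$ are $o(r^2)$. Therefore

$$E_M(\varphi,x)\to\|\nabla^2\psi(s)\|_F^2.\tag{4}$$

*Step 3: random patches are spread.* Let $s$ be a Lebesgue point of its density at which the density is positive. This holds with probability one. Let $r$ be the distance from $x$ to the $(K+1)$st nearest sample. Then $r\to0$ in probability, because $K/M\to0$.

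For small $v$, the distance $\|g_2(s+v)-x\|$ equals $(1+o(1))\|v\|$ and increases strictly along rays, so ties have probability zero. Given a small $r$, the $K$ neighbors, in random order, are thus independent draws from the data distribution restricted to the ball of radius $r$ about $x$. Since $g_2$ is an embedding, the corresponding set of $\xi$ lies between balls of radii $1\pm o(1)$. By the Lebesgue property, the law of each $\xi^j$ tends in total variation to the uniform law on the unit ball.

It suffices to consider subsequences on which $K$ is constant or tends to infinity. In the first case the neighbors tend in law to $K\ge(d+1)(d+2)/2$ independent uniform points, which almost surely lie on no quadric. In the second case their empirical moments tend to those of the ball, by Chebyshev's inequality. In both cases, for small $c$ and large $M$, the patch is $c$-spread with probability as close to one as we wish. So (4) holds in probability.

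*Step 4: unmixing.* We have shown that $\mathcal H(\varphi)=\mathbb E\|\nabla^2\psi(s)\|_F^2$. By continuity, this vanishes exactly when $\nabla^2\psi=0$ on $S$, that is, when $\psi$ is affine. The lowest $d+1$ eigenfunctions therefore span $1,s_1,\dots,s_d$, and HLLE returns

$$y=Bs+b=(BA)f(z)+b$$

with $BA$ invertible. By the non-Gaussianity hypothesis, ICA returns $f(z)$ up to order, scale and shift. This representation is disentangled. ∎

Setting $U=J$ in (3) shows that $\nabla^2\psi(s)$ is also the Hessian of $\varphi$ in tangent coordinates, so $\mathcal H$ is exactly the functional of [2]. A reader who takes that functional as the definition of HLLE with infinite data needs only Steps 1 and 4, and does not need $z$ to have a density.

HLLE is often implemented with Gram–Schmidt. The local term is then $\|\Pi\varphi\|^2$, where $\Pi$ projects the values on the patch onto the quadratics orthogonal to the affine functions. On a $c$-spread patch, $\|\Pi\varphi\|^2/(Kr^4)$ lies between positive constant multiples of $E_M$. The two versions thus vanish in the limit on the same functions.

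## 3 Can the eigenvectors be computed before the limit?

Theorem 1, here and in [1], concerns the eigenfunctions of the limit. It is natural to ask for the limit of the eigenvectors instead. The hypotheses do not give this, for any sequence $K=o(M)$.

To see why, let $d\ge2$, let $g$ be the identity, and let $z_2,\dots,z_d$ be uniform on $[0,1]$. Let $z_1$ be symmetric, with $|z_1|$ uniform on $[2^{-m},2^{1-m}]$ with probability $p_m>0$, for $m\ge1$. The support is a box, and all kurtoses are nonzero when $p_1$ is close to one.

We choose the $p_m$ and sample sizes $M_m$ alternately, keeping $p_1$ close to one. First take $M_m$ so large that, with probability at least $1-1/m$, every point of the box with $|z_1|\ge2^{-m}$ has more than $K$ samples within distance $2^{-m}$. Then require $\sum_{l>m}p_l\le1/(mM_m)$.

At sample size $M_m$, with probability at least $1-2/m$, no sample has $|z_1|<2^{-m}$ and no patch crosses $z_1=0$. Every function that is affine on each side separately is then a null vector of $H$. HLLE may return an affine image of $z\,\mathbf 1\{z_1>0\}$, which sends half of the data to a single point.

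The order can be reversed if the density is regular and the local terms are slightly regularized. Let $P_i$ project the values on the $i$th patch onto the affine functions of its PCA coordinates.

**Theorem 2:** In the setting of Theorem 1, suppose that $K/\log M\to\infty$, that $f(z)$ is supported on a compact box on which its density lies between positive constants, and that $g_2$ smoothly embeds the closure of $S$. Let $H$ be a sum of local blocks satisfying $\epsilon(I-P_i)\preceq H_i\preceq I-P_i$ for a fixed $\epsilon>0$. Then, with probability tending to one, the embedding, normalized to identity covariance, satisfies

$$\frac1M\sum_i\|y^i-Bf(z^i)-b\|^2=o(1)$$

for some $b$ and some $B$ such that $B$ and $B^{-1}$ are bounded.

This covers the blocks $(1-\epsilon)\Pi_i+\epsilon(I-P_i)$, which are arbitrarily close to those of HLLE. For $\epsilon=1$ they are the blocks of local tangent space alignment (LTSA) [9].

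The value $\epsilon=0$ cannot be included in general. For data on a line, each patch is a run of $K+1$ consecutive samples. There are at most $M-K$ distinct blocks, each of rank one, so $H$ has at least $K$ independent null vectors.

Theorem 2 is not used in the proof of Theorem 1. We derive it from (2) in the supplementary material.

## 4 Related Work

Theorem 1 and the reduction to linear ICA are due to Horan et al. [1]. The Hessian functional and its null space are due to Donoho and Grimes [2]. Identity (1) is classical: it says that a constant metric has vanishing Christoffel symbols. The second order agreement between tangent and normal coordinates appears in [2] and in Coifman and Lafon [7]. Our simplification is to apply (1) directly to the estimated PCA plane, which removes the intermediate coordinate systems and the need for a rate of tangent estimation.

Buchholz and Schölkopf [4] give a short argument for the identifiability part of the theorem. Two isometric parameterizations differ by a local isometry of $\mathbb R^d$, and such a map is affine. Hyvärinen, Khemakhem and Monti [3] give an elementary proof of that fact. This shows that the factors are unique, but it does not show that HLLE finds them.

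Kim, Steinke and Hein [8] and J. Kim [5] use local quadratic fits to estimate the Hessian energy for regression, the latter by way of the three Hessians of [2]. Ting and Jordan [6] derive a common limit for HLLE and LTSA through expansions in normal coordinates. They set aside tangent estimation error and stochastic convergence, which Steps 2 and 3 cover for the local fits. The conditioning used in Step 3 is standard in nearest neighbor theory [13].

For finite samples, Zha and Zhang [15] study the spectrum of the LTSA matrix, and Smith, Huo and Zha [10] prove a convergence result by perturbing invariant subspaces. Ye and Zhi [11] give conditions on the neighborhoods under which discrete HLLE works, and Lin and Chen [12] point out the redundancy caused by repeated patches. The path counting in our supplement is the method of Diaconis and Stroock [14].

## 5 Conclusions and Limitations

The theorem of Horan et al. follows from the fact that, under local isometry, local PCA coordinates are affine in the latent variables to second order. The proof needs two derivatives and allows an arbitrary density with connected, possibly unbounded, support.

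Like the original, Theorem 1 is a statement about infinite data. We prove convergence of the local terms of $H$, and Section 3 shows that convergence of its eigenvectors requires more. Theorem 2 supplies that convergence under additional assumptions and for a regularized matrix. We give no rates, and we do not analyze the iterations of fastICA on a finite sample.

# Supplementary Material

## Proof of Theorem 2

Rescale and shift so that $w=f(z)$ ranges over $[0,1]^d$. The map $w\mapsto x$ is bi-Lipschitz. For an affine function $\ell(w)$, let $\|\ell\|$ be the norm of its coefficient vector. We write rms for the root mean square over the samples, and $c,C$ for positive constants independent of $M$.

*Cells.* Cut the cube into cells of side $\delta=1/N$, where $N=\lceil C_0(M/K)^{1/d}\rceil$, and cut each cell into $3^d$ equal subcells. By Chernoff's inequality and a union bound, with probability tending to one every subcell holds between $cM\delta^d$ and $CM\delta^d$ samples. These two constants do not depend on $C_0$. By the law of large numbers we may also assume that $\operatorname{rms}(\ell)\ge c\|\ell\|$ for all $\ell$.

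A ball about $x^i$ that just covers its cell and the adjacent cells meets boundedly many cells, and so holds at most $CK/C_0^d$ samples. Fix $C_0$ so that this is at most $K$. Each patch then contains all the samples of its own cell and of the adjacent cells. Each cell holds on the order of $K$ samples, so patches have diameter $O(\delta)$.

If $\ell$ has gradient $\alpha$ and takes the value $\beta$ at the center of a cell $Q$, then $|\ell|\ge|\beta|+\delta\|\alpha\|/6$ on one of the corner subcells. Hence

$$\operatorname{rms}_Q(\ell)\ge c\,\delta\,\|\ell\|.\tag{5}$$

In particular, each patch has latent covariance at least $c\delta^2I$, so its PCA plane converges as in Step 2. By compactness, (2) holds uniformly over patches. Thus each patch $i$ has an invertible affine image $t_i^j$ of its PCA coordinates with

$$\|t_i^j-w^j\|\le\eta\,\delta^2,\qquad \eta\to0.\tag{6}$$

*Low eigenvectors fit well locally.* For $y\in\mathbb R^M$, let $e_i(y)$ be the rms of $(I-P_i)y$ on patch $i$. Equivalently, it is the least rms of $y_j-\ell(t_i^j)$ over all $\ell$. If $y_j=\ell(w^j)$, then (6) gives $e_i(y)\le C\eta\delta^2\operatorname{rms}(y)$, and these vectors form a space of dimension $d+1$. By the min–max principle and the bounds on $H_i$, every $y$ with $\operatorname{rms}(y)=1$ in the span of the lowest $d+1$ eigenvectors satisfies

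$$\operatorname{mean}_i\,e_i(y)^2\le C\eta^2\delta^4.$$

*The local fits agree.* Fix such a $y$. In each cell $Q$, choose the sample with the smallest $e_i(y)$. Call that value $e_Q$, and let $\ell_Q$ attain it. Put

$$a_Q=e_Q+\eta\delta^2\|\ell_Q\|,\qquad L^2=1+\operatorname{mean}_Q\|\ell_Q\|^2,$$

so that $\operatorname{mean}_Q a_Q^2\le C\eta^2\delta^4L^2$. By (6), the rms of $y-\ell_Q(w)$ is at most $Ca_Q$ on $Q$ and on each adjacent cell $Q'$. So (5) gives

$$\|\ell_Q-\ell_{Q'}\|\le C(a_Q+a_{Q'})/\delta.$$

Join every ordered pair of cells by changing the coordinates one at a time. Each path has at most $dN$ steps, and each step is used by at most $N^{d+1}$ of the $N^{2d}$ paths. Let $\bar\ell$ be the mean of the $\ell_Q$. Cauchy–Schwarz along the paths gives

$$\operatorname{mean}_Q\|\ell_Q-\bar\ell\|^2\le dN^{2-d}\sum_{Q\sim Q'}\|\ell_Q-\ell_{Q'}\|^2\le C\delta^{-4}\operatorname{mean}_Qa_Q^2\le C\eta^2L^2.$$

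Therefore $\operatorname{rms}(y-\bar\ell)\le C\eta L$. It follows that $\|\bar\ell\|\le C(1+\eta L)$, and hence that $L\le1+\|\bar\ell\|+C\eta L\le C+C\eta L$. So $L$ is bounded and $\operatorname{rms}(y-\bar\ell)\le C\eta\to0$.

Applying this to each coordinate of the embedding gives $B$ and $b$. The embedding has identity covariance, so $B\operatorname{Cov}(w)B^T\to I$, and $B$ and $B^{-1}$ are bounded. ∎
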